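\documentclass[onecolumn]{IEEEtran}

\usepackage[compress]{cite}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\par\noindent\textit{Proof:}}{\hfill$\square$\par}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\allowdisplaybreaks

\renewcommand{\H}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\LDP}{{\rm LDP}_\epsilon}

\begin{document}

\title{A Triply Exponential Law for the Sample Complexity of Pure-State Estimation Under Quantum Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
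\maketitle

\begin{abstract}
This paper determines how fast the cost of quantum local differential privacy disappears, as the privacy budget $\epsilon$ grows, when several parameters of a pure state are estimated together. The cost is the factor $R(\epsilon)$ by which the best private channel multiplies the number of copies needed to reach a small mean squared error. Only two behaviors occur. If the tangent space of the model is not closed under multiplication by $i$, as for any scalar parameter, then $R(\epsilon)=1+\Theta(e^{-\epsilon})$. If it is closed, as for a completely unknown pure state, then $R(\epsilon)=1+\exp(-2^{(1+o(1))e^{\epsilon}})$. For an unknown pure state, both the upper and the lower bound hold uniformly in the dimension, and two rounds of communication suffice. For a qubit with $\epsilon=\ln 100$, an explicit channel has a relative excess cost below $10^{-200}$, compared with $3\%$ for the depolarizing channel.
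\end{abstract}

\section{Introduction}

Under local differential privacy, each record is randomized before it leaves its owner, so that no output is more than $e^\epsilon$ times likelier for one input than for another~\cite{duchi}. The estimator pays for this protection with extra samples. For classical data, the loss can be quantified through the Fisher information~\cite{barnes}.

In the quantum version, each copy of a state passes through a private channel~\cite{hirche,angrisani}. Farokhi~\cite{farokhi} studied the sample complexity of estimating a scalar parameter when this channel is chosen optimally. He obtained the order $\epsilon^{-2}$ for qubits at small $\epsilon$, noted that his bounds separate at large $\epsilon$, and left the case of several parameters open. Dimension-free bounds for a scalar parameter, tight within a factor of $2.62$ for pure states, are reported in~\cite[Sec.~10.30.42]{senge}; see also~\cite{warsi}. Rates for tomography with gentle measurements, which are closely related to private measurements, are known up to logarithmic factors~\cite{butucea}. Quantum outputs are known to help at small $\epsilon$ even when the data are classical~\cite{nam,yoshida}. For single-copy fidelity and trace distance, the depolarizing channel is optimal at every $\epsilon$, with a loss of order $e^{-\epsilon}$~\cite{guan,nuradha}.

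We ask how fast the private sample complexity of a pure-state model returns to the non-private one. Let $R(\epsilon)$ be their ratio in the limit of high accuracy. The depolarizing channel gives $R(\epsilon)\le 1+\mathcal{O}(e^{-\epsilon})$, and we know of no faster rate in the literature. Moreover, every single parameter costs a factor of at least $1+4e^{-\epsilon}$, whatever the channel. It is natural to expect that estimating all the parameters costs at least as much. We show instead that
\begin{align*}
R(\epsilon)-1=
\begin{cases}
\exp\big(-2^{(1+o(1))e^\epsilon}\big), & \text{if the model is coherent},\\
\Theta(e^{-\epsilon}), & \text{otherwise}.
\end{cases}
\end{align*}
Coherent models, introduced in~\cite{fujiwara}, are those whose tangent space is a complex subspace. They include the family of all pure states.

The reason is as follows. The parameters of a coherent model come in incompatible pairs, so even the non-private estimator must accept some measurement noise. We arrange the output of the channel in a chain of levels so that this unavoidable noise provides privacy everywhere except at the last level. The chain can have about $e^\epsilon$ levels, and the probability of each level can be about the square of the previous one. Additional noise is therefore needed only with triply exponentially small probability. The lower bound extracts a similar chain from an arbitrary private channel.

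We build on the Holevo bound~\cite{holevo,hayashimatsumoto} and its pure-state form~\cite{fujiwara,matsumoto}. The lower bound uses a truncated Arnoldi iteration~\cite{arnoldi}. The upper bound uses the hyponormality of shifts with increasing weights~\cite{shields}, and a random-matrix argument of the kind used in~\cite{hayden}.

Section~\ref{sec:prelim} collects definitions and basic facts. Section~\ref{sec:results} states and proves the results, and Section~\ref{sec:conc} lists open questions. Three auxiliary lemmas are proved in the appendix.

\section{Preliminary Material}\label{sec:prelim}

\subsection{Notation}
Throughout, $\epsilon>0$ and $\gamma:=e^\epsilon$. Unless another limit is indicated, asymptotic notation refers to $\epsilon\to\infty$. Hilbert spaces are finite dimensional, and inner products are linear in the second argument. The adjoint is denoted by $*$, the Euclidean and operator norms by $\|\cdot\|$, and the trace norm by $\|\cdot\|_1$. For a tuple $x=(x_a)$ of vectors or operators and a complex vector $c$, we write $x(c):=\sum_a c_ax_a$. The Gram matrix of a tuple of vectors is $G(x)_{ab}:=\langle x_a,x_b\rangle$. Real and imaginary parts of matrices are taken entrywise.

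\subsection{Pure-State Models}
A model is a smooth family $\rho_\lambda=\psi_\lambda\psi_\lambda^*$ of pure states on $\H=\C^d$, with $\lambda\in\R^k$, studied at $\lambda=0$. Put $\psi:=\psi_0$ and $t_a:=(I-\psi\psi^*)\partial_a\psi_\lambda|_{\lambda=0}$, so that $\partial_a\rho_0=t_a\psi^*+\psi t_a^*$. We assume that $t_1,\dots,t_k$ are linearly independent over $\R$. Their real span $T$ is the tangent space. The model is \emph{coherent} if $iT=T$.

The main example is the \emph{full model}
\begin{align*}
\psi_\lambda\propto \psi+\sum_{j=1}^{d-1}(\lambda_{2j-1}+i\lambda_{2j})|j\rangle,
\end{align*}
where $|1\rangle,\dots,|d-1\rangle$ is an orthonormal basis of $\psi^\perp$. Product states, spin coherent states, and Slater determinants also form coherent models. A model with odd $k$ is never coherent. Our loss is $\|\hat\lambda-\lambda\|^2$. This covers every positive definite quadratic loss, since a linear change of parameters does not change $T$.

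\subsection{Holevo Bound}
Let $\E$ be a channel from $\H$ to a space $\K$, and put $\varrho:=\E(\rho_0)$. A tuple $X=(X_1,\dots,X_k)$ of Hermitian operators on $\K$ is \emph{admissible} if $\tr(\varrho X_a)=0$ and $\tr(\E(\partial_b\rho_0)X_a)=\delta_{ab}$. Its covariance is $Z_{ab}:=\tr(\varrho X_aX_b)$. Define
\begin{align}\label{eq:h}
h(Z):=\tr Z+\|\im Z\|_1=\max_J\tr((I+J)Z)=\min_S\tr S.
\end{align}
Here $J$ ranges over Hermitian matrices with purely imaginary entries and $\|J\|\le1$, and $S$ ranges over real symmetric matrices with $S\succeq Z$. The minimum is attained at $S=\re Z+|\im Z|$. The Holevo bound $H(\E)$ is the infimum of $h(Z)$ over admissible tuples~\cite{holevo}. We write $H_0:=H({\rm id})$.

An estimator is \emph{locally unbiased} if $\Ex_\lambda\hat\lambda$ vanishes at $\lambda=0$ and has Jacobian $I$ there.

\begin{lemma}\label{lem:holevo}
Every locally unbiased estimator based on $\E(\rho_\lambda)^{\otimes N}$ satisfies $\Ex_0\|\hat\lambda\|^2\ge H(\E)/N$. If $H(\E)<\infty$, there are such estimators with $N\,\Ex_0\|\hat\lambda\|^2\to H(\E)$ as $N\to\infty$.
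\end{lemma}

\begin{proof}
The first claim is Holevo's inequality~\cite{holevo}, combined with the fact that the bound for $N$ copies is $H(\E)/N$~\cite{hayashimatsumoto,demkowicz}. The second is also standard~\cite{demkowicz}, and follows from Lemma~\ref{lem:measure} in the appendix.
\end{proof}

Let $V$ be a Stinespring isometry of $\E$ and put $u:=V\psi$. Operators on $\K$ are understood to act trivially on the environment. For Hermitian $X_a$, write
\begin{align}\label{eq:split}
X_au=Vx'_a+f_a,\qquad x'_a:=V^*X_au,\qquad\text{so that}\qquad Z=G(x')+G(f).
\end{align}
Call a tuple $x$ of vectors \emph{dual} if $x_a\perp\psi$ and $2\re\langle x_a,t_b\rangle=\delta_{ab}$. Then $X$ is admissible if and only if $x'$ is dual. In particular, $H_0$ is the minimum of $h(G(x))$ over dual tuples.

\begin{lemma}\label{lem:normal}
Let the model be coherent and $r:=k/2$. Let $x$ be the unique dual tuple in $T$, and put $G:=G(x)$ and $S:=\re G+|\im G|$. Let $W$ be the positive spectral subspace of $i\im G$.
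\begin{enumerate}
\item[(a)] Every dual tuple $x'$ has $x_a'-x_a\perp T$. Hence $H_0=h(G)=\tr S$.
\item[(b)] We have $\C^k=W\oplus\overline W$. There are a basis $c_1,\dots,c_r$ of $W$ and numbers $\mu_j\in[0,1)$ such that the vectors $|j\rangle:=x(c_j)$ form an orthonormal basis of $T$, $x(\bar c_j)=\mu_j|j\rangle$, and
\begin{align}\label{eq:S}
c_i^*Sc_j=\bar c_i^{\,*}S\bar c_j=\delta_{ij},\qquad \bar c_i^{\,*}Sc_j=\mu_j\delta_{ij}.
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\re\langle x_a'-x_a,t\rangle=0$ for all $t\in T=iT$, so $x'_a-x_a\perp T$ and $G(x')\succeq G$. This proves (a).

The form $\im\langle\cdot,\cdot\rangle$ is nondegenerate on $T$. Thus $i\im G$ is invertible, and its negative spectral subspace is $\overline W$. For nonzero $c\in W$,
\begin{align*}
\|x(c)\|^2-\|x(\bar c)\|^2=2c^*(i\im G)c>0,
\end{align*}
so $c\mapsto x(c)$ is an isomorphism from $W$ to $T$. The bilinear form $\langle x(\bar c),x(c')\rangle=c^\top Gc'$ is symmetric on $W$, because $\overline W\perp W$ gives $c^\top(\im G)c'=0$. Takagi's factorization~\cite{horn} diagonalizes this form in an orthonormal basis of $T$, with diagonal entries $\mu_j\ge0$. The last display gives $\mu_j<1$. Finally, $S$ is real and agrees with $G$ on $W$, which yields~\eqref{eq:S}.
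\end{proof}

We put $\mu:=\max_j\mu_j$. For the full model, $x_a=t_a/2$, $\mu=0$, and $H_0=d-1$.

\subsection{Quantum Differential Privacy}

\begin{definition}[\cite{hirche,angrisani}]
A channel $\E$ on $\H$ belongs to $\LDP$ if $\tr(M\E(\rho))\le e^\epsilon\tr(M\E(\rho'))$ for all $0\preceq M\preceq I$ and all states $\rho,\rho'$ on $\H$.
\end{definition}

Privacy is required for all inputs, whether or not they belong to the model. As in~\cite{nuradha,yoshida}, the output space may have any finite dimension, whereas~\cite{farokhi} takes it equal to $\H$.

\begin{lemma}\label{lem:priv}
Let $\E\in\LDP$ and let $Y$ be an operator on $\K$.
\begin{enumerate}
\item[(a)] For all unit $\chi,\chi'\in\H$, $\|YV\chi\|^2\le\gamma\|YV\chi'\|^2$.
\item[(b)] If $Y$ is normal and $\langle u,Yu\rangle=0$, then $\|V^*Yu\|\le\frac{\gamma-1}{\gamma+1}\|Yu\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $M$ proportional to $Y^*Y$. For (b), let $Y=\sum_iy_iP_i$ be the spectral decomposition and put $M_i:=V^*P_iV$. Each nonzero $M_i$ has condition number at most $\gamma$. For unit $\phi\perp\psi$, Wielandt's inequality~\cite{horn} therefore gives
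\begin{align*}
|\langle\phi,M_i\psi\rangle|\le\frac{\gamma-1}{\gamma+1}\sqrt{\langle\phi,M_i\phi\rangle\langle\psi,M_i\psi\rangle}.
\end{align*}
Multiply by $|y_i|$, sum over $i$, and apply the Cauchy--Schwarz inequality with $\sum_iM_i=I$. Since $V^*Yu\perp\psi$, the supremum over $\phi$ gives the claim.
\end{proof}

\section{Parameter Estimation Sample Complexity}\label{sec:results}

The following definition extends that of~\cite{farokhi} to several parameters. We require unbiasedness locally, which is the sense in which Cram\'er--Rao-type bounds are attainable.

\begin{definition}[Sample Complexity]
Let $N_\alpha(\E)$ be the least $N$ for which a locally unbiased estimator based on $\E(\rho_\lambda)^{\otimes N}$ has $\Ex_0\|\hat\lambda\|^2\le\alpha$. The \emph{price of privacy} is
\begin{align*}
R(\epsilon):=\lim_{\alpha\to0}\ \inf_{\E\in\LDP}\frac{N_\alpha(\E)}{N_\alpha({\rm id})}.
\end{align*}
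\end{definition}

By Lemma~\ref{lem:holevo}, $\alpha N_\alpha(\E)$ is at least $H(\E)$ and tends to $H(\E)$. Hence the limit exists and $R(\epsilon)=\inf_{\E\in\LDP}H(\E)/H_0$.

\begin{theorem}\label{thm:coherent}
Let the model be coherent. There are constants $C_\mu$ and $\epsilon_\mu$, depending only on $\mu$, such that
\begin{align*}
\tfrac12(4\gamma)^{-16\cdot2^{\gamma}}\ \le\ R(\epsilon)-1\ \le\ \exp\big(-2^{\gamma-C_\mu\gamma^{2/3}}\big).
\end{align*}
The lower bound holds for all $\epsilon>0$, and the upper bound for $\epsilon\ge\epsilon_\mu$. In particular,
$R(\epsilon)=1+\exp(-2^{(1+o(1))e^\epsilon})$. For the full model, this holds uniformly in $d$.
\end{theorem}

\begin{proof}
\textit{Proving the Lower Bound:}
Put $w:=\frac12(4\gamma)^{-16\cdot2^\gamma}$. Suppose that $\E\in\LDP$ has an admissible tuple with $h(Z)\le(1+w)H_0$. We derive a contradiction.

\textit{Step 1 (reduction to one operator).} Let $b_1,\dots,b_r$ be an orthonormal basis of $W$, and let $J:=\sum_j(b_jb_j^*-\bar b_j\bar b_j^*)$. Then $H_0=\tr((I+J)G)=2\sum_j\|x(b_j)\|^2$. By~\eqref{eq:split} and Lemma~\ref{lem:normal}(a), $X(b_j)u-Vx(b_j)$ is orthogonal to $VT$. Using $J$ and $-J$ in~\eqref{eq:h}, we obtain, for any admissible tuple,
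\begin{align}\label{eq:key}
2\sum_j\|X(b_j)u-Vx(b_j)\|^2\le h(Z)-H_0,\qquad 2\sum_j\|X(b_j)^*u\|^2\le h(Z).
\end{align}
In our case the right-hand sides are at most $wH_0$ and $2H_0$. Hence some $j$ satisfies
\begin{align*}
w^{-1}\|X(b_j)u-Vx(b_j)\|^2+\tfrac12\|X(b_j)^*u\|^2\le2\|x(b_j)\|^2.
\end{align*}
Put $A:=X(b_j)/\|x(b_j)\|$ and $v:=Vx(b_j)/\|x(b_j)\|$. The vectors $u,v$ are orthonormal and lie in the range of $V$, and
\begin{align*}
\|Au-v\|\le\sqrt{2w},\qquad\|A^*u\|\le2.
\end{align*}
We have no bound on $\|A\|$, so we truncate. For $\theta>0$, let $P_\theta$ be the spectral projection of $AA^*$ for $[0,\theta^2]$. Then $\|(I-P_\theta)u\|\le2/\theta$, and Lemma~\ref{lem:priv}(a) gives $\|(I-P_\theta)v\|\le2\sqrt\gamma/\theta$. Thus
\begin{align}\label{eq:trunc}
\|P_\theta A\|\le\theta,\qquad\|P_\theta Au-v\|\le\sqrt{2w}+2\sqrt\gamma/\theta.
\end{align}

\textit{Step 2 (extracting a chain).} Put
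\begin{align*}
n:=\lfloor\gamma\rfloor+2,\qquad\delta:=\frac1{3\gamma^{3/2}},\qquad C:=(4\gamma)^4,\qquad M_m:=C^{2^m-1}.
\end{align*}
Since $2w\le C^{-2^n}$, we have $\sqrt{2w}\,M_m\le1/C\le\delta/4$ for $m\le n-1$. Starting from $Y_0:=I$, we construct operators such that $Y_0u,\dots,Y_mu$ are orthonormal and $\sum_{j\le m}\|Y_j\|\le M_m$.

Given $Y_0,\dots,Y_m$ with $m\le n-1$, take $\theta:=8\sqrt\gamma M_m/\delta$ and $Y:=Y_mP_\theta A$. By~\eqref{eq:trunc},
\begin{align}\label{eq:step}
\|Yu-Y_mv\|\le\delta/2.
\end{align}
Lemma~\ref{lem:priv}(a) gives $\|Y_mv\|\le\sqrt\gamma$, so $\|Yu\|\le2\sqrt\gamma$. Let $Y':=Y-\sum_{j\le m}\langle Y_ju,Yu\rangle Y_j$. If $\|Y'u\|\le\delta/2$, stop. Otherwise set $Y_{m+1}:=Y'/\|Y'u\|$. Orthonormality is preserved, and
\begin{align*}
\sum_{j\le m+1}\|Y_j\|\le M_m+\frac2\delta(\theta+2\sqrt\gamma)M_m\le\frac{21\sqrt\gamma}{\delta^2}M_m^2\le CM_m^2=M_{m+1}.
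\end{align*}

If the process stops at index $m$, put $(\ell,s):=(m+1,0)$. If it produces $Y_n$, put $(\ell,s):=(n,1)$. Let $\Pi$ project onto the span of all the vectors $Y_ju$ constructed. This span has dimension $\ell+s$. By~\eqref{eq:step}, $\|(I-\Pi)Y_jv\|\le\delta$ for $0\le j<\ell$.

\textit{Step 3 (the chain violates privacy).} For $\chi\in\C^2$ and $\xi\in\C^\ell$, define
\begin{align*}
L_\chi\xi:=\sum_{j<\ell}\xi_jY_j(\chi_0u+\chi_1v).
\end{align*}
For unit $\chi,\chi'$, Lemma~\ref{lem:priv}(a) gives $\|L_\chi\xi\|^2\le\gamma\|L_{\chi'}\xi\|^2$. Since $L_{(1,0)}$ is an isometry, it follows that $\|\xi\|^2\le\gamma\|L_\chi\xi\|^2$. Therefore
\begin{align*}
\|(I-\Pi)L_\chi\xi\|^2\le n\delta^2\|\xi\|^2\le n\gamma\delta^2\|L_\chi\xi\|^2\le\frac{\|L_\chi\xi\|^2}{\gamma+1},
\end{align*}
where we used $n\le3\gamma$. Hence every $\Pi L_\chi$ is injective, and $\|\Pi L_\chi\xi\|^2\le(\gamma+1)\|\Pi L_{\chi'}\xi\|^2$. Lemma~\ref{lem:pencil} in the appendix yields $\ell\le s(\gamma+1)$. This fails for $s=0$ because $\ell\ge1$, and for $s=1$ because $n>\gamma+1$. The lower bound follows.

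\medskip
\textit{Proving the Upper Bound:}
Extend the basis in Lemma~\ref{lem:normal} to an orthonormal basis $|1\rangle,\dots,|d-1\rangle$ of $\psi^\perp$, and set $\mu_j:=0$ for $j>r$. Write input vectors as $\chi=s\psi+\sum_j\phi_j|j\rangle$.

\textit{Step 1 (nearly lossless channels).} Let $\varrho$ be a state on a space $\K$, and let $\Xi\succeq0$ have trace $w<1$. Suppose that operators $A_1,\dots,A_{d-1}$ on $\K$ satisfy
\begin{align}\label{eq:mom}
\begin{aligned}
\tr(\varrho A_j)&=0,&\tr(\varrho A_i^*A_j)&=(1-w)\delta_{ij},\\
\tr(\varrho A_iA_j)&=(1-w)\mu_j\delta_{ij},\quad&\tr(\varrho A_iA_j^*)&=q_j\delta_{ij},\quad q_j\le1-w.
\end{aligned}
\end{align}
The formula
\begin{align}\label{eq:channel}
\E(\chi\chi^*):=(sI+A(\phi))\,\varrho\,(sI+A(\phi))^*+\|\phi\|^2\,\Xi
\end{align}
defines a completely positive map. It preserves the trace by the first line of~\eqref{eq:mom}.

Define Hermitian operators $X_a$ by $X(c_j):=A_j/(1-w)$ and $X(\bar c_j):=A_j^*/(1-w)$ for $j\le r$. For any operator $Y$, we have $\langle i|V^*Yu=\tr(Y\varrho A_i^*)$. So~\eqref{eq:mom} gives $V^*X(c_j)u=|j\rangle$ and $V^*X(\bar c_j)u=\mu_j|j\rangle$. This means that $V^*X_au=x_a$, and $X$ is admissible. Comparing~\eqref{eq:mom} with~\eqref{eq:S} in the basis $\{c_j,\bar c_j\}$ shows that $(1-w)Z\preceq S$. Hence
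\begin{align}\label{eq:loss}
H(\E)\le H_0/(1-w).
\end{align}
It remains to make~\eqref{eq:channel} private with a very small $w$. Below, implied constants and the threshold for ``large $\gamma$'' depend only on $\mu$.

\textit{Step 2 (weights).} Put $\nu:=(1+\mu)/2$, and fix $\eta\in(0,1/3)$ so small that
\begin{align}\label{eq:eta}
\frac{(1-3\eta)\nu}{1-\eta+2\eta\nu^2}>\mu.
\end{align}
Set
\begin{align*}
L:=\frac8{\sqrt\eta},\quad g_0:=2+L^2,\quad\kappa_0^-:=\frac{2g_0^2}\gamma,\quad\kappa_0^+:=\frac{4g_0^2}\gamma,\quad\beta:=4g_0^2(1+L)^4\gamma^{-1/3}.
\end{align*}
For $m\ge1$, let
\begin{align*}
y_m:=1-3\beta+2^{-m}\beta-(1+5\beta)m/\gamma.
\end{align*}
Let $n$ now denote the largest index with $y_n\ge\beta$. Then $n\ge(1-9\beta)\gamma-1=\gamma-\mathcal O(\gamma^{2/3})$. For $1\le m\le n$, define
\begin{align*}
g_m:=\frac1{y_m},\qquad\kappa_m^+:=\frac1{y_m}-1,\qquad\kappa_m^-:=\frac1{y_m+2^{-m}\beta}-1.
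\end{align*}
For $0\le m\le n$, let $\kappa_m:=(\kappa_m^++\kappa_m^-)/2$. We claim that, for large $\gamma$,
\begin{align}
&\kappa_m^+\le2^m,\qquad(1\pm4^{-m-1})\kappa_m\in[\kappa_m^-,\kappa_m^+]&&(0\le m\le n),\label{eq:width}\\
&\kappa_1^--\beta\ge g_1^2/\gamma,\qquad\kappa_m^--\kappa_{m-1}^+\ge g_m^2/\gamma&&(2\le m\le n).\label{eq:gap}
\end{align}

The case $m=0$ of~\eqref{eq:width} is immediate. For $m\ge1$ we have $y_m\ge2^{-m}$, because $y_m\ge1/2$ when $m\le\gamma/4$, and $y_m\ge\beta\ge2^{-\gamma/4}$ otherwise. Also $1-y_m\le4m\beta$, so
\begin{align*}
\frac{\kappa_m^+-\kappa_m^-}{\kappa_m^++\kappa_m^-}\ge\frac{2^{-m}\beta}{2(1-y_m)}\ge\frac{2^{-m}}{8m}\ge4^{-m-1}.
\end{align*}
This proves~\eqref{eq:width}. The first part of~\eqref{eq:gap} follows from $\kappa_1^-\ge2\beta$ and $g_1\le2$. For the second, $y_{m-1}/y_m\le1+\beta+2/(\gamma\beta)\le1+2\beta$ and $(1+2\beta)^2\le1+5\beta$. Hence
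\begin{align*}
\kappa_m^--\kappa_{m-1}^+=\frac{1+5\beta}{\gamma\,y_{m-1}(y_m+2^{-m}\beta)}\ge\frac{1+5\beta}{\gamma\,y_{m-1}^2}\ge\frac1{\gamma\,y_m^2}.
\end{align*}

\textit{Step 3 (the channel).} Let $D_0:=2^d$, and let $\Gamma_1,\dots,\Gamma_{d-1}$ be anticommuting Hermitian unitaries on $\C^{D_0}$. Apply Lemma~\ref{lem:iso} successively for $m=0,\dots,n-1$, with tolerance $4^{-m-1}$. This gives dimensions $D_{m+1}=\Lambda_mD_m$, with $\Lambda_m=\mathcal O(16^m)$, and operators $U_{m,j}:\C^{D_m}\to\C^{D_{m+1}}$. They satisfy $\tr(U_{m,i}^*U_{m,j})=D_m\delta_{ij}$ and, by~\eqref{eq:width},
\begin{align}\label{eq:U}
\kappa_m^-I\preceq\kappa_mU_m(\phi)^*U_m(\phi)\preceq\kappa_m^+I\qquad\text{for all unit }\phi\in\C^{d-1}.
\end{align}
Choose the probabilities
\begin{align*}
p_m:=\gamma^{-1/2}\,64^{-m}e^{-2^m}\quad(1\le m\le n),\qquad p_0:=1-\sum_{m=1}^np_m.
\end{align*}
We have $p_m^2/p_{m+1}=\gamma^{-1/2}64^{1-m}$ for $m\ge1$, and $\kappa_0=\mathcal O(1/\gamma)$. Therefore
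\begin{align*}
\sigma:=\sum_{m=0}^n\kappa_mp_m=\mathcal O(\gamma^{-1/2}),\qquad\tau:=\sum_{m=0}^{n-1}\kappa_m\Lambda_m\frac{p_m^2}{p_{m+1}}=\mathcal O(\gamma^{-1/2}).
\end{align*}

Let $\K:=\bigoplus_{m=0}^n\C^{D_m}\otimes\C^3$, and call the summands levels. Put $\omega:={\rm diag}(1-2\eta,\eta,\eta)$ and
\begin{align*}
\varrho:=\bigoplus_{m=0}^n\varrho_m,\qquad\varrho_m:=\frac{p_m}{D_m}I\otimes\omega,\qquad\Xi:=\kappa_n\varrho_n.
\end{align*}
Then $w=\kappa_np_n\le\frac12e^{-2^n}$. With numbers $\vartheta_j>0$ and $\nu_j\in[0,\nu]$ to be chosen, define
\begin{align*}
B_j:=\vartheta_j\begin{bmatrix}0&\nu_j&0\\1&0&1\\0&-\nu_j&0\end{bmatrix},\qquad
A_j:=\Gamma_j\otimes B_j+\sum_{m=0}^{n-1}\sqrt{\frac{\kappa_m\Lambda_mp_m}{p_{m+1}}}\;U_{m,j}^*\otimes I.
\end{align*}
The first term acts within level $0$, and the $m$-th term of the sum maps level $m+1$ to level $m$. Since $\varrho$ is block diagonal, $\tr(\varrho A_j)=0$, all the traces in~\eqref{eq:mom} with $i\ne j$ vanish, and
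\begin{align*}
\tr(\varrho A_j^*A_j)&=p_0\vartheta_j^2(1-\eta+2\eta\nu_j^2)+\sigma-w,\\
\tr(\varrho A_j^2)&=p_0\vartheta_j^2(1-3\eta)\nu_j,\\
\tr(\varrho A_jA_j^*)&=p_0\vartheta_j^2\big(2\eta+(1-\eta)\nu_j^2\big)+\tau.
\end{align*}
For large $\gamma$, \eqref{eq:eta} and the intermediate value theorem let us choose $\nu_j$, and then $\vartheta_j$, so that
\begin{align*}
\frac{(1-3\eta)\nu_j}{1-\eta+2\eta\nu_j^2}=\frac{(1-w)\mu_j}{1-\sigma},\qquad p_0\vartheta_j^2(1-\eta+2\eta\nu_j^2)=1-\sigma.
\end{align*}
Then $\vartheta_j\le2$ and $p_0\vartheta_j^2\ge1/2$. Since $\tau\to0$ and $\nu_j\le\nu<1$,
\begin{align*}
q_j=1-\sigma-p_0\vartheta_j^2(1-3\eta)(1-\nu_j^2)+\tau\le1-\sigma\le1-w.
\end{align*}
Thus~\eqref{eq:mom} holds, and~\eqref{eq:loss} gives $H(\E)/H_0\le1+e^{-2^n}$. This is the claimed bound, provided that $\E$ is private.

\textit{Step 4 (privacy).} Put
\begin{align*}
K_j:=\varrho^{1/2}A_j^*\varrho^{-1/2}=F_j+\sum_{m=0}^{n-1}\sqrt{\kappa_m}\,U_{m,j}\otimes I,\qquad F_j:=\Gamma_j\otimes\omega^{1/2}B_j^*\omega^{-1/2}.
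\end{align*}
Fix a nonzero $\zeta\in\K$, scaled so that $\xi:=\varrho^{1/2}\zeta$ is a unit vector. Let $\xi_m$ be its component in level $m$, and put $z_m:=\|\xi_m\|$. Then $\langle\zeta,\E(\chi\chi^*)\zeta\rangle=Q(\bar s,\bar\phi)$, where
\begin{align*}
Q(s,\phi):=\|s\xi+K(\phi)\xi\|^2+\kappa_n\|\phi\|^2z_n^2.
\end{align*}
It suffices to show that all eigenvalues of the Hermitian form $Q$ lie in $[g/\gamma,g]$, where $g:=\sum_mg_mz_m^2$.

Each $B_j$ is a combination of two fixed matrices of norm $\sqrt2$, with coefficients at most $2$. Since $\|\Gamma(\phi)\|\le\sqrt2\|\phi\|$, we get $\|F(\phi)\|\le L\|\phi\|$. With~\eqref{eq:U}, this gives $Q(0,\phi)\le(g-1)\|\phi\|^2$. Also $Q(s,0)=|s|^2$. Hence
\begin{align*}
Q(s,\phi)\le\big(|s|+\sqrt{g-1}\,\|\phi\|\big)^2\le g\,(|s|^2+\|\phi\|^2).
\end{align*}

For the other direction, fix a unit vector $\phi$ and put $t:=|s|$. Any product of three matrices $B_j$ vanishes, so $F(\phi)^3=0$. The finite Neumann series for $(sI+F(\phi))^{-1}$ then gives
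\begin{align*}
\|(sI+F(\phi))\xi_0\|\ge\varphi\, z_0,\qquad\varphi:=t^3/(t+L)^2.
\end{align*}
For $m<n$, by~\eqref{eq:U}, we can write $\kappa_m\|(U_m(\phi)\otimes I)\xi_m\|^2=\hat\kappa_mz_m^2$ with $\hat\kappa_m\in[\kappa_m^-,\kappa_m^+]$. Put $\hat\kappa_n:=\kappa_n$ and $z_{n+1}:=0$. The triangle inequality in each level yields
\begin{align}\label{eq:levels}
Q(s,\phi)\ge\varphi^2z_0^2+\sum_{m=0}^n\big(tz_{m+1}-\sqrt{\hat\kappa_m}\,z_m\big)^2.
\end{align}
For the terms with $m\ge1$, we use
\begin{align}\label{eq:hypo}
(tz'-\sqrt\kappa\,z)^2=(tz-\sqrt\kappa\,z')^2+(t^2-\kappa)(z'^2-z^2)\ge(t^2-\kappa)(z'^2-z^2).
\end{align}
After summation by parts, these terms contribute at least
\begin{align*}
(\hat\kappa_1-t^2)z_1^2+\sum_{m=2}^n(\hat\kappa_m-\hat\kappa_{m-1})z_m^2.
\end{align*}
The two remaining terms satisfy
\begin{align*}
\varphi^2z_0^2+\big(tz_1-\sqrt{\hat\kappa_0}\,z_0\big)^2\ge\tfrac12\hat\kappa_0z_0^2+(t^2-\beta)z_1^2,
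\end{align*}
provided that $t^2\hat\kappa_0\le\beta(\varphi^2+\hat\kappa_0/2)$. If $t\le\gamma^{-1/6}$, this condition holds because $2t^2\le\beta$. Otherwise it holds because
\begin{align*}
t^2\hat\kappa_0/\varphi^2=\hat\kappa_0(1+L/t)^4\le\kappa_0^+(1+L)^4\gamma^{2/3}=\beta.
\end{align*}
Adding the two contributions and using~\eqref{eq:gap} and Jensen's inequality, we obtain
\begin{align}\label{eq:det}
Q(s,\phi)\ge\frac1\gamma\sum_{m=0}^ng_m^2z_m^2\ge\frac{g^2}\gamma\qquad\text{for all }s\in\C.
\end{align}

Restrict $Q$ to the plane spanned by $(1,0)$ and $(0,\phi)$. Since $Q(1,0)=1$, the determinant of the restriction is $\min_sQ(s,\phi)\ge g^2/\gamma$. Its larger eigenvalue is at most $g$, so its smaller one is at least $g/\gamma$. Every vector lies in such a plane. Hence $\E\in\LDP$.
\end{proof}

The constants above are not optimized. The effect already appears at moderate budgets, as the next example shows.

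\begin{remark}
Take the full qubit model and $\gamma=100$. Use~\eqref{eq:channel} on $\K=\C^{14}$, with
\begin{align*}
\varrho={\rm diag}(p_0,\dots,p_{13}),\qquad A=\sum_{m=0}^{12}\sqrt{\frac{\kappa_mp_m}{p_{m+1}}}\,|m\rangle\langle m+1|,\qquad\Xi=\kappa_{13}p_{13}|13\rangle\langle13|.
\end{align*}
Let $\kappa_0=4$ and $\kappa_1=0.05$. For $m\ge2$, let $\kappa_m=0.48+0.04m$ and $p_m=0.4\cdot2^{-m}\cdot0.8^{2^{m-2}}$. The equations $\sum p_m=\sum\kappa_mp_m=1$ give $p_0\approx0.224$ and $p_1\approx0.652$. Then~\eqref{eq:mom} holds with $q_1=\sum_{m\le12}\kappa_mp_m^2/p_{m+1}\approx0.81$ and $w=p_{13}<10^{-202}$.

For privacy, repeat Step 4 with $g_m=1+\kappa_m$. The first three terms in~\eqref{eq:levels} now satisfy
\begin{align*}
t^2z_0^2+(tz_1-2z_0)^2+(tz_2-\sqrt{0.05}\,z_1)^2\ge0.25z_0^2+0.012z_1^2+(t^2-0.5)z_2^2,
\end{align*}
because $(t^2+3.75)(0.9t^2+0.038)\ge4t^2$ for all $t$. Applying~\eqref{eq:hypo} to the other terms gives~\eqref{eq:det}. Therefore $R(\ln100)<1+10^{-200}$.
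\end{remark}

Coherence is necessary for any rate faster than $e^{-\epsilon}$.

\begin{theorem}\label{thm:other}
If the model is not coherent, there is $c_0>0$, depending on the model, such that for all $\epsilon>0$,
\begin{align*}
1+\frac{c_0}\gamma\le R(\epsilon)\le\frac{(\gamma+1)(\gamma+d-1)}{(\gamma-1)^2}.
\end{align*}
In particular, $R(\epsilon)=1+\Theta(e^{-\epsilon})$.
\end{theorem}

\begin{proof}
\textit{Proving the Lower Bound:}
The function $\tr((I+J)G(x))$ is convex in the dual tuple $x$ and affine in $J$, which ranges over a compact convex set. By Sion's minimax theorem~\cite{sion} and coercivity of $h(G(x))$, it has a saddle point $(x,J)$ with value $H_0$. Put $P:=I+J$.

We first show that $J^2\ne I$. Suppose otherwise, and let $W:=\ker(J-I)$. Then $\overline W=\ker(J+I)$ and $\dim_\C W=k/2$. We may add to any $x_a$ a vector $z\perp\psi$ with $\re\langle z,t\rangle=0$ for all $t\in T$. Stationarity in these directions gives $\sum_bP_{ba}x_b\in T$ for every $a$, that is, $x(P\R^k)\subseteq T$. Each $c\in W$ equals $P\re c$, so $x(W)\subseteq T$.

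Suppose that $x(c)=0$ for a unit vector $c\in W$. The matrix $J-cc^*+\bar c\bar c^*$ is feasible, so optimality of $J$ gives $\|x(\bar c)\|\le\|x(c)\|=0$. Then $x(\re c)=0$. Duality forces $\re c=0$ and hence $c=0$, which is impossible. Thus $x(W)$ is a complex subspace of $T$ of real dimension $k$. It equals $T$, contrary to the hypothesis.

The real matrix $|J|$ therefore has a real unit eigenvector $c$ with eigenvalue $\varsigma<1$, and
\begin{align*}
P\succeq I-|J|\succeq(1-\varsigma)cc^\top.
\end{align*}
Let $X$ be admissible for $\E\in\LDP$. By~\eqref{eq:split} and the saddle-point property,
\begin{align*}
h(Z)\ge\tr(PG(x'))+\tr(PG(f))\ge H_0+(1-\varsigma)\|f(c)\|^2.
\end{align*}
Apply Lemma~\ref{lem:priv}(b) to the Hermitian operator $X(c)$. Since $2\re\langle x'(c),t(c)\rangle=1$, we get
\begin{align*}
\|f(c)\|^2\ge\frac{4\gamma}{(\gamma-1)^2}\|x'(c)\|^2\ge\frac1{\gamma\|t(c)\|^2}.
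\end{align*}
So we can take $c_0=(1-\varsigma)/(H_0\|t(c)\|^2)$.

\textit{Proving the Upper Bound:}
As in~\cite{farokhi}, use the depolarizing channel $\rho\mapsto((\gamma-1)\rho+I)/(\gamma+d-1)$, which belongs to $\LDP$. The operators $X_a=\frac{\gamma+d-1}{\gamma-1}(x_a\psi^*+\psi x_a^*)$ are admissible, and
\begin{align*}
Z=\frac{\gamma+d-1}{(\gamma-1)^2}\big(\gamma\,G(x)+\overline{G(x)}\big).
\end{align*}
The claim follows because $h$ is sublinear and invariant under complex conjugation.
\end{proof}

\begin{remark}
For the full model, the tuple just used has $h(Z)/H_0=\gamma(\gamma+d-1)/(\gamma-1)^2$. This value is optimal for the depolarizing channel. Indeed, admissibility forces $\langle j|X(c_j)\psi=(\gamma+d-1)/(\gamma-1)$, and $h(Z)\ge\sum_j\tr(\varrho X(c_j)^*X(c_j))$. At $d=2$ and $\gamma=100$, the value is about $1.03$.
\end{remark}

\begin{remark}
The rate in Theorem~\ref{thm:coherent} needs a quantum output whose dimension grows with $\epsilon$. If all outputs commute, we may take the $X_a$ diagonal. Lemma~\ref{lem:priv}(b) then applies to every $X(c)$ and gives
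\begin{align*}
\frac{H(\E)}{H_0}\ge\Big(\frac{\gamma+1}{\gamma-1}\Big)^2\ge1+4e^{-\epsilon}.
\end{align*}
For $k=1$, the same bound holds for every private channel. If instead $\dim\K=D$ is fixed, the iteration in the lower bound of Theorem~\ref{thm:coherent} stops within $D^2$ steps. That proof then gives $H(\E)/H_0\ge1+\frac12(4\gamma)^{-4\cdot2^{D^2}}$, so the excess is at least of the order of a fixed power of $e^{-\epsilon}$.
\end{remark}

The channel in Theorem~\ref{thm:coherent} is tuned to the state $\psi$, as the infimum in~\cite{farokhi} permits. The usual two-stage method~\cite{gill} removes the need to know this state.

\begin{corollary}
Let $R(\epsilon)$ be the price of privacy for the full model, and let $R'>R(\epsilon)$. There is a two-round protocol, in which each of $N$ copies of an unknown pure state $\chi$ passes once through a channel in $\LDP$, whose estimate satisfies
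\begin{align*}
\limsup_{N\to\infty}\ N\sup_\chi\Ex\big\{1-|\langle\hat\chi,\chi\rangle|^2\big\}\le(d-1)R'.
\end{align*}
\end{corollary}

\begin{proof}
Depolarize the first $\lceil N^{3/4}\rceil$ copies and apply a fixed informationally complete measurement. Let $\psi$ be a top eigenvector of the linear inversion estimate. Write $\chi=s\psi+\phi$, with $s\ge0$ and $\phi\perp\psi$. The fourth-moment bound for an average of bounded variables gives $\Ex\|\phi\|^4=\mathcal O(N^{-3/2})$, uniformly in $\chi$.

Fix a private channel and an admissible tuple with $h(Z)<(d-1)R'$, and rotate the input so that they are tuned to $\psi$. Use this channel on the remaining copies, followed by the measurement of Lemma~\ref{lem:measure}. By admissibility, the numbers $\tr(\E(\chi\chi^*)X_a)$ are the real coordinates of $\phi$ up to $\mathcal O(\|\phi\|^2)$. So the outcome $\hat\phi$ satisfies $\Ex\|\hat\phi-\phi\|^2\le(h(Z)+\delta+o(1))/N$, where $\delta>0$ can be taken arbitrarily small. For $\hat\chi\propto\psi+\hat\phi$, the infidelity is at most
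\begin{align*}
\|\psi+\hat\phi-\chi\|^2\le\|\hat\phi-\phi\|^2+\|\phi\|^4,
\end{align*}
which proves the claim.
\end{proof}

Without privacy, the optimal constant is $d-1$~\cite{hayashi}. The next result shows that no single channel, fixed in advance, attains the rate of Theorem~\ref{thm:coherent} at all states.

\begin{proposition}
Let $\E\in\LDP$, and let $H_\psi(\E)$ be its Holevo bound for the full model at $\psi$. Then
\begin{align*}
\sup_\psi\frac{H_\psi(\E)}{d-1}\ge1+\frac2{\gamma(\gamma+1)}.
\end{align*}
\end{proposition}

\begin{proof}
All outputs have the same support, to which we restrict. For orthonormal $\psi,\phi$, put $M:=\E(\psi\psi^*)$ and
\begin{align*}
\Sigma:=\E(\phi\phi^*)-\E(\phi\psi^*)M^{-1}\E(\psi\phi^*),\qquad 0\preceq\Sigma\preceq\gamma M.
\end{align*}
Completing the square gives $\min_A\|AV\psi-V\phi\|^2=\tr\Sigma$. By~\eqref{eq:key}, $H_\psi(\E)/(d-1)-1$ is at least the average of $\tr\Sigma$ over $\phi\perp\psi$. Average over $\psi$ as well, and condition on the plane spanned by $\psi$ and $\phi$. It then suffices to bound $\Ex\tr\Sigma$ for $d=2$ and uniform $\psi$.

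Let $M_z:=\E(\chi_z\chi_z^*)$, where $\chi_z=(1,z)$. With $\psi=\chi_z/\|\chi_z\|$, differentiation gives
\begin{align*}
\partial_{\bar z}\big((\partial_zM_z)M_z^{-1}\big)=\frac{\Sigma M^{-1}}{(1+|z|^2)^2}.
\end{align*}
As $z\to\infty$, $(\partial_zM_z)M_z^{-1}=I/z+\mathcal O(|z|^{-2})$. The uniform measure has density $\pi^{-1}(1+|z|^2)^{-2}$, so Green's theorem gives $\Ex\{\Sigma M^{-1}\}=I$. Let $B:=\E(I)$, so that $\tr B=2$ and $B\preceq(\gamma+1)M$. By the Cauchy--Schwarz inequality,
\begin{align*}
4=|\Ex\tr(\Sigma M^{-1}B)|^2\le\Ex\tr\Sigma\cdot\Ex\tr(BM^{-1}\Sigma M^{-1}B)\le2\gamma(\gamma+1)\,\Ex\tr\Sigma,
\end{align*}
which proves the claim.
\end{proof}

\section{Conclusions}\label{sec:conc}
We classified pure-state models by the rate at which their private sample complexity approaches the non-private one. The excess is triply exponentially small in $\epsilon$ for coherent models and of order $e^{-\epsilon}$ for all others. It is never zero. These results concern the leading constant at high accuracy and allow collective measurements on the outputs. We have not determined how many copies are needed before this constant governs the error. Other open questions are the second-order term in the exponent of Theorem~\ref{thm:coherent} and the classification of mixed-state models.

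\appendix[Useful Lemmas]
\setcounter{lemma}{0}
\renewcommand{\thelemma}{\Alph{lemma}}

\begin{lemma}\label{lem:pencil}
Let $L_\chi:\C^\ell\to\C^{\ell+s}$ depend linearly on $\chi\in\C^2$. Suppose that, for all unit $\chi,\chi'$, the map $L_\chi$ is injective and $L_\chi^*L_\chi\preceq\gamma'L_{\chi'}^*L_{\chi'}$. Then $\ell\le s\gamma'$.
\end{lemma}

\begin{proof}
Rotate $\C^2$ so that $\det(L_\chi^*L_\chi)$ attains its minimum over unit vectors at $(1,0)$. After an invertible change of basis in the domain and a unitary one in the codomain, we may assume that
\begin{align*}
L_{(1,0)}=\begin{bmatrix}I\\0\end{bmatrix},\qquad L_{(0,1)}=\begin{bmatrix}K\\Y\end{bmatrix},
\end{align*}
where $Y$ has $s$ rows and $\|Y\|^2\le\gamma'$. For small $z\in\C$, minimality gives
\begin{align*}
\ell\ln(1+|z|^2)&\le\ln\det\big((I+zK)^*(I+zK)+|z|^2Y^*Y\big)\\
&=\ln|\det(I+zK)|^2+|z|^2\tr(Y^*Y)+\mathcal O(|z|^3).
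\end{align*}
The first term on the right is harmonic near $0$ and vanishes at $0$. Averaging over a circle and letting its radius tend to zero gives $\ell\le\tr(Y^*Y)\le s\gamma'$.
\end{proof}

\begin{lemma}\label{lem:iso}
There is an absolute constant $C_0$ with the following property. For $r\le D$ and $0<\delta<1$, there are an integer $\Lambda\le C_0/\delta^2$ and operators $U_1,\dots,U_r:\C^D\to\C^{\Lambda D}$ such that $\tr(U_i^*U_j)=D\delta_{ij}$ and $\|U(\phi)^*U(\phi)-I\|\le\delta$ for all unit $\phi\in\C^r$.
\end{lemma}

\begin{proof}
Take independent centered complex Gaussian entries of variance $1/(\Lambda D)$, and put
\begin{align*}
\Delta(\phi,\xi):=\|U(\phi)\xi\|^2-\|\phi\|^2\|\xi\|^2.
\end{align*}
For fixed unit $\phi,\xi$, the first term is an average of $\Lambda D$ independent standard exponential variables. By Bernstein's inequality, $|\Delta|>\delta/12$ has probability at most $2\exp(-c\delta^2\Lambda D)$, for an absolute $c>0$.

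Both unit spheres have $1/4$-nets of size at most $9^{2D}$~\cite{vershynin}. For a suitable $\Lambda\le C_0/\delta^2$, a union bound gives a choice with $|\Delta|\le\delta/12$ on the product of the nets. The function $\Delta$ is a Hermitian form in each variable, and the norm of such a form is at most twice its maximum modulus on a $1/4$-net. Hence $|\Delta|\le\delta/3$ for all unit $\phi,\xi$.

It follows that the form $\tr(U(\phi)^*U(\phi))/D$ lies between $(1\pm\delta/3)\|\phi\|^2$. Pass to a basis of $\C^r$ that is orthonormal for this form. The trace condition then holds exactly, and the distortion is at most $(1+\delta/3)/(1-\delta/3)-1\le\delta$.
\end{proof}

\begin{lemma}\label{lem:measure}
Let $X$ be admissible for $\E$, and let $\delta>0$. There are a constant $C$ and measurements on $\K^{\otimes N}$, with outcomes $y\in\R^k$, such that for $N$ copies of any state $\varrho'$,
\begin{align*}
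N\sum_a\Ex\big(y_a-\tr(\varrho'X_a)\big)^2\le h(Z)+\delta+C\big(\|\varrho'-\varrho\|_1+N^{-1/2}\big).
\end{align*}
For large $N$, an affine function $\hat\lambda$ of $y$ is locally unbiased, and $\limsup_NN\,\Ex_0\|\hat\lambda\|^2\le h(Z)+\delta$.
\end{lemma}

\begin{proof}
Let $S:=\re Z+|\im Z|$. Write $S-Z=G(v)$, where $v_1,\dots,v_k$ lie in an ancilla space and are orthogonal to a unit vector $v_0$. Attach an ancilla in the state $v_0$ to each copy, and add $v_av_0^*+v_0v_a^*$ to $X_a$. The means do not change, and the covariance becomes $S$. We may thus assume that $\tr(\varrho[X_a,X_b])=0$ and $\sum_a\tr(\varrho X_a^2)=h(Z)$.

Let $\bar X_a$ be the average of $X_a$ over the $N$ copies, and put $s:=\delta/k$. For $a=1,\dots,k$ in turn, apply the measurement with Kraus operators
\begin{align*}
(2\pi s/N)^{-1/4}\exp\big(-N(y_a-\bar X_a)^2/(4s)\big).
\end{align*}
When its outcome is ignored, this measurement acts as conjugation by $(e^{i\tau_aX_a})^{\otimes N}$, where $\tau_a$ is a centered Gaussian of variance $1/(4sN)$. So $y_a$ is distributed as the result of measuring $\bar X_a$ on $(U\varrho'U^*)^{\otimes N}$, plus independent centered noise of variance $s/N$. Here $U:=e^{i\tau_{a-1}X_{a-1}}\cdots e^{i\tau_1X_1}$.

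Put $\Delta:=\|\varrho'-\varrho\|_1$. Since the commutators have mean zero in $\varrho$,
\begin{align*}
\tr(U\varrho'U^*X_a)&=\tr(\varrho'X_a)+\mathcal O(\|\tau\|\Delta+\|\tau\|^2),\\
\tr(U\varrho'U^*X_a^2)&=\tr(\varrho X_a^2)+\mathcal O(\Delta+\|\tau\|).
\end{align*}
Adding the conditional variance and squared bias, and averaging over $\tau$, gives the first claim.

Finally, $\Ex\{U^*X_aU\}\to X_a$ as $N\to\infty$, so the Jacobian of $\Ex_\lambda y$ at $\lambda=0$ tends to $I$. Subtracting $\Ex_0y$ and multiplying by the inverse Jacobian gives the second claim.
\end{proof}

\end{document}
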